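# CACHE PLACEMENT WITHOUT TRAFFIC ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract** Cache placement in a backbone network is usually optimized for measured traffic. We ask how well one can do when only the popularity of the items is known. We consider undirected networks with hard cache sizes and no link capacities, and $k$ items of equal size whose popularity is the same at all nodes. When no item is placed in advance, we determine the worst-case loss within a factor of 22 for every popularity distribution. Under Zipf's law with a fixed exponent $s$, it is $\Theta(1)$ for $s<1$, $\Theta(\log k)$ for $s=1$, and $\Theta(k^{s-1})$ for $s>1$. We then show that any feasible cost budgets for the individual nodes can be met simultaneously within a constant factor, in polynomial time and without enlarging any cache. This gives constant-factor approximations for the best traffic-oblivious placement of a given network and for minimizing the largest node cost. Under a standard complexity assumption, the latter guarantee is impossible for node-dependent popularity, even on a star.

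**Keywords:** Combinatorial optimization, cache placement, approximation algorithm, Zipf's law

## 1. Introduction

Hau, Kakimura, Kawarabayashi, Kobayashi, Matsuoka and Yokoi [10] studied where to store copies of data in SINET, the Japanese academic backbone. In their experiments, the demand of node $v$ for item $i$ is a product $d(v)D(i)$. The traffic volume $d(v)$ comes from monitoring the network, and the popularity $D(i)$ follows Zipf's law with an exponent between 0 and 1.

In this paper, we ask what the measurement of $d$ is worth. A placement has *oblivious ratio* at most $\alpha$ if, for every traffic vector $d$, it costs at most $\alpha$ times the optimum for $d$. We use the model of [10] without link capacities and obtain the following results.

(i) When no item is placed in advance, the best oblivious ratio that can be guaranteed on all networks lies between $\kappa(D)/2$ and $11\kappa(D)$. Here $\kappa(D)$ is an explicit doubling constant of the tail of $D$ (Theorem 3.2).

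(ii) For any network and any common popularity $D$, feasible cost budgets for the nodes can all be met within an absolute constant factor in polynomial time. Each item may have one original placed in advance (Theorem 4.7).

(iii) Result (ii) does not extend to arbitrary demands, under a standard complexity assumption (Proposition 4.9).

By the first result, the Zipf exponent $s=1$, which is the default in [10], is exactly the point at which the worst-case loss becomes unbounded. The upper bound comes from a placement that uses only the ranking of the items. The lower bound needs only two nodes.

The second result is the main one. A particular network may allow a much better ratio than the worst case, and (ii) approximates its best ratio within a constant factor. It also approximates the minimum of the largest node cost. The difficulty is that rounding a fractional placement under exact cache sizes forces us to discard some copies. Each loss may use up the entire budget of nearby nodes, and one node may suffer losses at many distance scales. With a common popularity, we can arrange the possible losses in a forest so that each node is seriously affected only along one path. Discarding copies at the leaves then frees enough space to control all paths at once. The resulting constant is large, and we have not optimized it.

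Section 2 defines the model. Section 3 proves (i), and Section 4 proves (ii) and (iii).

### Related work

For known demands, the total cost was approximated within 10 by Baev et al. [2], within 8 by Swamy [16], within $7.081+\epsilon$ by Krishnaswamy et al. [13], and within $1+2e$ by Etesami [8]. Bounds on the distance from a node to each single item were studied in [3, 11, 12]. A budget for a node instead constrains a weighted sum over all items, and does not say how the sum should be divided among them. We know of no earlier constant-factor guarantee for such budgets under an arbitrary common popularity.

Uniform popularity is better understood. Factor-3 guarantees are due to Ko and Rubenstein [12] for distances and to Etesami [7] for the total cost. With a unit cache at every node, Acharya et al. [1] characterized the networks in which one placement is optimal for all nodes. Pathegama and Cadambe [15] proved that all trees have this property and that recognizing it is NP-complete for $k\ge3$. In particular, computing the best oblivious ratio exactly is NP-hard.

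Universal clustering [9], including universal matroid median [6], also deals with unknown clients. Its guarantees contain an additive regret term, whereas ours are purely multiplicative.

Several of our tools have precedents. Excluding assignments that exceed a budget is an idea of Lenstra et al. [14]. Selecting well-separated centers and protecting one member of each nearby pair are standard in median rounding [2, 5]. The closest construction to Sections 4.1 and 4.2 is that of [8], which writes the fractional cost as an integral of missing mass and selects balls greedily at each scale. It does so separately for each item and bounds the total cost. We need one hierarchy for all items and a bound for every node.

## 2. Traffic-Oblivious Model

Let $G=(V,E)$ be a connected undirected graph with positive link lengths and shortest-path distance $\operatorname{dist}$. Write $B(v,r)=\{u:\operatorname{dist}(u,v)\le r\}$. The items $1,\dots,k$ have popularities $D(1)\ge\dots\ge D(k)>0$ with sum one. Inputs to algorithms are rational.

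Node $u$ has $q(u)\in\{0,\dots,k\}$ *slots*, and there are at least $k$ slots in total. A *placement* $\sigma$ puts at most one item in each slot and stores every item somewhere. An item may have one *original*, which occupies a prescribed slot in every placement. Let $\operatorname{dist}_\sigma(v,i)$ be the distance from $v$ to the nearest copy of $i$, and define

$$\operatorname{cost}_\sigma(v)=\sum_{i=1}^k D(i)\operatorname{dist}_\sigma(v,i),\qquad \operatorname{opt}(v)=\min_\sigma\operatorname{cost}_\sigma(v).$$

For a traffic vector $d\ge0$, the objective of [10] is $\sum_v d(v)\operatorname{cost}_\sigma(v)$. The *oblivious ratio* of $\sigma$ is the least $\alpha\ge1$ such that

$$\sum_v d(v)\operatorname{cost}_\sigma(v)\le\alpha\min_{\sigma'}\sum_v d(v)\operatorname{cost}_{\sigma'}(v)\qquad\text{for all } d\ge0.$$

This condition is equivalent to

$$\operatorname{cost}_\sigma(v)\le\alpha\operatorname{opt}(v)\qquad\text{for all } v\in V.\tag{2.1}$$

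For one direction, concentrate $d$ on $v$. For the other, multiply (2.1) by $d(v)$ and sum over $v$.

The value $\operatorname{opt}(v)$ can be computed by a minimum-cost assignment in which each item uses either its original or a vacant slot.

## 3. Using the Popularity Ranking

In this section there are no originals. Let $\alpha^*(D)$ be the supremum, over all networks and cache sizes, of the best oblivious ratio.

For each node $v$, order the slots by distance from $v$, and let $r_n(v)$ be the distance to the $n$-th slot. Put $r_0(v)=0$. Let $T(\ell)$ be the total popularity of the $\ell$ least popular items. The best placement for $v$ puts item $n$ in its $n$-th slot, so

$$\operatorname{opt}(v)=\sum_{n=1}^k\bigl(r_n(v)-r_{n-1}(v)\bigr)T(k-n+1).\tag{3.1}$$

We define

$$\kappa(D)=\max_{1\le\ell\le k}\frac{T(\ell)}{T(\lceil\ell/2\rceil)}.$$

### 3.1. A placement for all traffic vectors

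Put $n_i=\lceil(k+i)/2\rceil$. We process the pairs $(v,n)$ with $n_1\le n\le k$ in nondecreasing order of their *time* $r_n(v)$, taking smaller $n$ first in case of ties. Initially no slot has an owner.

- At $(v,n_1)$, if none of the first $n_1$ slots of $v$ has an owner, then $v$ takes them and becomes an active *hub*.
- At $(v,n)$ with $n>n_1$, we act only if $v$ is an active hub. If its $n$-th slot has no owner, $v$ takes it. If that slot belongs to a hub $v'$, then $v$ stops and has $v'$ as its *partner*. If $v'$ is still active, it also stops and has $v$ as its partner.

When a hub stops, we label it odd or even, opposite to its partner. This is possible because its partner either is already labeled or stops together with it. Hubs that never stop own $k$ slots and are labeled arbitrarily.

A hub that finally owns $n$ slots stores the items $1,\dots,2n-k$ and all remaining items of its own parity. These are $(2n-k)+(k-n)=n$ items. It puts them in its slots in increasing order. Slots without an owner stay empty.

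**Lemma 3.1.** *This placement $\sigma$ satisfies $\operatorname{dist}_\sigma(v,i)\le11\,r_{n_i}(v)$ for all $v$ and $i$.*

*Proof.* Consider a hub $c$ with $n$ slots. If it stores $i$, the position of $i$ is either $i$ or $\lceil(i+2n-k)/2\rceil$. Both are at most $n_i$.

If it does not store $i$, then $i>2n-k$, so $n+1\le n_i\le k$. Hence $c$ stopped at a time $r\le r_{n+1}(c)\le r_{n_i}(c)$. Its partner is within $2r$ of $c$ and stores $i$. The partner stopped by time $r$, so all its slots are within $r$ of it. In both cases, $\operatorname{dist}_\sigma(c,i)\le3r_{n_i}(c)$.

If $v$ is not a hub, one of its first $n_1$ slots was owned by a hub $c$ at time $r_{n_1}(v)$. Thus $\operatorname{dist}(v,c)\le2r_{n_i}(v)$ and $r_{n_i}(c)\le3r_{n_i}(v)$. The triangle inequality gives the factor $2+9=11$. $\square$

**Theorem 3.2.** *Without originals, every distribution $D$ satisfies $\kappa(D)/2\le\alpha^*(D)\le11\kappa(D)$. A placement meeting the upper bound can be found in polynomial time from the network and the ranking of the items.*

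*Proof.* The items with $n_i\ge n$ are the $\min\{k,2(k-n+1)\}$ least popular ones. Their total popularity is at most $\kappa(D)T(k-n+1)$. By (3.1),

$$\sum_iD(i)r_{n_i}(v)=\sum_{n=1}^k\bigl(r_n(v)-r_{n-1}(v)\bigr)\sum_{i:n_i\ge n}D(i)\le\kappa(D)\operatorname{opt}(v).$$

The upper bound follows from Lemma 3.1 and (2.1).

For the lower bound, let $\ell$ attain $\kappa(D)$. Take two nodes at distance one, with $k-\lceil\ell/2\rceil$ and $k-\lfloor\ell/2\rfloor$ slots. Both have $\operatorname{opt}(v)\le T(\lceil\ell/2\rceil)$. In any placement, the sets of items missing at the two nodes are disjoint and have at least $\ell$ elements together. Hence one node pays at least $T(\ell)/2$. $\square$

### 3.2. Zipf's law and the uniform distribution

**Corollary 3.3.** *Fix $s\ge0$ and let $D(i)$ be proportional to $i^{-s}$. As $k\to\infty$, the value $\alpha^*(D)$ is $\Theta(1)$ for $s<1$, $\Theta(\log k)$ for $s=1$, and $\Theta(k^{s-1})$ for $s>1$.*

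*Proof.* Let $\Lambda=1/(kD(k))=k^{s-1}\sum_{i\le k}i^{-s}$. Since $T(\ell)\le\ell/k$ and $T(\lceil\ell/2\rceil)\ge\ell D(k)/2$, we have $\kappa(D)\le2\Lambda$. Since $T(k)=1$ and $T(\lceil k/2\rceil)\le k2^sD(k)$, we have $\kappa(D)\ge2^{-s}\Lambda$. The quantity $\Lambda$ has the stated growth. $\square$

For the uniform distribution, the recoloring argument of Ko and Rubenstein [12] can be sharpened to give the exact value.

**Proposition 3.4.** *If $D$ is uniform, then $\alpha^*(D)=3-2/k$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. For a filling of all slots, count the pairs of slots with equal items at each distance. Choose a filling that minimizes these counts lexicographically, shortest distance first. If two slots at distance $\delta$ hold the same item, then every item is within $\delta$ of each of them. Otherwise, changing one slot to an item it lacks within $\delta$ would improve the counts.

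If the first $k$ slots of $v$ hold distinct items, then $v$ pays $\operatorname{opt}(v)$. Otherwise, let the first repetition occur at position $\ell\ge2$, and write $r_n=r_n(v)$. All items are within $2r_{\ell-1}+r_\ell$ of $v$. Therefore

$$k\operatorname{cost}_\sigma(v)\le\sum_{n\le k}r_n+2(k-\ell+1)r_{\ell-1}\le\Bigl(3-\frac2k\Bigr)\sum_{n\le k}r_n,$$

where we used $\sum_{n\le k}r_n\ge(k-\ell+2)r_{\ell-1}$.

For the lower bound, take $k^2$ nodes with one slot each. For each set of $k$ of them, add a node without slots, joined to them by unit links. We may assume that all slots are filled, so some $k$ slots hold the same item. The corresponding added node has $\operatorname{opt}(v)=1$ and pays at least $(1+3(k-1))/k$. $\square$

## 4. Reducing to Bipartite Matching

We now allow originals, and each node $v$ is given a budget $b(v)\ge0$. We group the items into classes of similar popularity and solve a linear program. Its solution is turned into *tokens*, each of which requests one slot for one class. We delete some tokens and match the others to nearby slots. Finally, we distribute the items of each class over the slots that the class has received.

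### 4.1. Linear relaxation

Scale the lengths and budgets so that distinct nodes are more than 6 apart, and put $\beta(v)=2b(v)$. Let $p_j=2^{-j}$. *Class $j$* consists of the items with $p_j/2<D(i)\le p_j$, and we consider only nonempty classes. Let $k_j$ be the size of class $j$, and let $o_j(u)$ be the number of its originals at $u$.

The variable $y_j(u)$ is the amount of space given to class $j$ at $u$. For $S\subseteq V$, write $y_j(S)$ and $q(S)$ for the sums over $S$, and put

$$z_j(S)=\max\{0,k_j-y_j(S)\},\qquad\mu(S)=\sum_jp_jz_j(S).$$

Both quantities are nonincreasing in $S$. For all nodes and classes we require

$$y_j(u)\ge o_j(u),\qquad\sum_jy_j(u)\le q(u),\tag{4.1}$$

$$\int_0^\infty\mu(B(v,r))\,dr\le\beta(v),\tag{4.2}$$

$$z_j\bigl(B(v,\beta(v)/p_j)\bigr)=0.\tag{4.3}$$

Constraint (4.3) implies $\mu(V)=0$, so the integral is a finite sum. With auxiliary variables for the maxima, this is a linear program of polynomial size.

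Suppose that a placement $\sigma$ meets all budgets, and let $y_j(u)$ count its copies of class $j$ at $u$. Then $z_j(B(v,r))$ is at most the number of class-$j$ items farther than $r$ from $v$, which gives (4.2). Each such item satisfies $\operatorname{dist}_\sigma(v,i)\le b(v)/D(i)\le\beta(v)/p_j$, which gives (4.3). Thus, if the program is infeasible, the budgets cannot be met. From now on, we fix a feasible solution $y$.

### 4.2. Routes and clusters

Let $R_t=20^t$, and let $h\ge1$ be the least integer with $R_h$ at least the diameter. Put $N_0=V$. For $t=1,\dots,h$, scan the nodes $c\in N_{t-1}$ in nondecreasing order of $\mu(B(c,R_t))$. Add $c$ to $N_t$ unless a node already added is within $6R_t$ of it.

A *cell* is a pair $x=(c,t)$ with $c\in N_t$. It has *center* $c$ and *level* $t$, and we write

$$R(x)=R_t,\qquad B_x=B(c,R_t),\qquad\mu(x)=\mu(B_x).$$

Distances to a cell are measured to its center. Level $h$ has a single cell, the *root*, whose ball is $V$.

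We put two tree structures on the cells. The first accounts for costs, and the second for space.

**Routes.** The *successor* of $(c,t-1)$ is $(c,t)$ if $c\in N_t$. Otherwise it is $(c',t)$, for a fixed node $c'$ that caused the rejection of $c$. The *route* of a cell consists of that cell and its iterated successors. By the scanning order, the successor of $(c,t-1)$ has $\mu$-value at most $\mu(B(c,R_t))$. Summing a geometric series for the distances, we obtain

$$\mu(x')\le\mu(x)\quad\text{and}\quad\operatorname{dist}(x,x')\le7R(x')\qquad\text{for } x' \text{ on the route of } x.\tag{4.4}$$

Let $x_t(v)$ be the cell of level $t$ on the route of $(v,0)$. Since $7R_{t-1}\le R_t/2$, we have $\mu(x_t(v))\le\mu(B(v,R_t/2))$ for $t\ge1$. This also holds for $t=0$. The intervals $[R_t/4,R_t/2]$ are disjoint, so (4.2) yields

$$\sum_{t=0}^hR_t\,\mu(x_t(v))\le4\beta(v).\tag{4.5}$$

**Clusters.** We define the *cluster* $S_x$ of $x=(c,t)$ by induction on $t$. It is the union of $B(c,2R_t)$ and all clusters of lower levels that meet this ball. Since $6R_{t-1}\le R_t$, induction gives

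$$B(c,2R_t)\subseteq S_x\subseteq B(c,3R_t).$$

In particular, clusters of the same level are disjoint.

If a cluster $S'$ of lower level meets $S_x$, then $S'\subseteq S_x$. This is clear if $S'$ meets $B(c,2R_t)$. Otherwise, $S'$ meets a lower-level cluster $S''$ that meets this ball. By induction, one of $S'$ and $S''$ contains the other. As $S'$ misses the ball, we must have $S'\subseteq S''\subseteq S_x$.

Write $x'\preceq x$, and say that $x'$ is *below* $x$, if $S_{x'}\subseteq S_x$ and the level of $x'$ is at most that of $x$. Incomparable cells have disjoint clusters, so $\preceq$ is a tree order. The *children* of $x$ are the maximal cells strictly below it.

### 4.3. Tokens and debts

Put $\varepsilon=1/24$. A cell $x$ is *$j$-heavy* if $\mu(x)\le\varepsilon p_j$. In that case $y_j(B_x)\ge k_j-\varepsilon$, and every cell on the route of $x$ is also $j$-heavy. A *$j$-anchor* is a $\preceq$-minimal $j$-heavy cell. Distinct $j$-anchors have disjoint clusters. A *shortage* is a pair $e=(a,j)$ such that $a$ is a $j$-anchor and $y_j(S_a)<k_j$.

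The *quota* of class $j$ at $x$ is $k_j$ if $x$ is $j$-heavy, and $\min\{k_j,\lfloor y_j(S_x)\rfloor\}$ otherwise. We process the cells in increasing order of level. At each cell $x$, we create just enough tokens of each class so that the number created at cells below $x$ is at least the quota. A token inherits its level and position from the cell where it is created.

Let $m_j(x)$ be the number of class-$j$ tokens below $x$, and put $\delta_j(x)=m_j(x)-y_j(S_x)$. Unless $(x,j)$ is a shortage,

$$\delta_j(x)\le\max\Bigl\{0,\sum_{x'\text{ child of }x}\delta_j(x')\Bigr\}.\tag{4.6}$$

If no class-$j$ token is created at $x$, this holds because the clusters of the children are disjoint subsets of $S_x$. If one is created, then $m_j(x)$ equals the quota, and no $j$-heavy cell is strictly below $x$. Thus $x$ either is not $j$-heavy or is an anchor without a shortage. In both cases the quota is at most $y_j(S_x)$.

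Consider a shortage $e=(a,j)$. By (4.6), $\delta_j\le0$ at all cells strictly below $a$. Hence $m_j(a)=k_j$, and at least one class-$j$ token is created at $a$ itself. We fix one such token and call it the *key* of $e$. Only keys will ever be deleted.

A level $t$, between that of $a$ and $h$, is *quiet* for $e$ if every class-$j$ token of level at most $t$ within distance $11R_t$ of $a$ lies below $a$. Let $t(e)$ be the largest quiet level, or the level of $a$ if there is none. Let $\lambda(e)$ be the cell of level $t(e)$ on the route of $a$.

**Lemma 4.1.** *For a shortage $e=(a,j)$, we have $a\preceq\lambda(e)$ and $m_j(\lambda(e))=k_j$. If $t(e)$ exceeds the level of $a$, then $\lambda(e)$ is the only $j$-heavy cell of level $t(e)$ within $8R_{t(e)}$ of $a$.*

*Proof.* The case $\lambda(e)=a$ is clear. Otherwise $t=t(e)$ is quiet. Let $x$ be a $j$-heavy cell of level $t$ within $8R_t$ of $a$. The class-$j$ tokens below $x$ are within $11R_t$ of $a$, so they lie below $a$. There are at least $k_j$ of them. Therefore $a\preceq x$ and $m_j(x)=k_j$. At most one cell of level $t$ is above $a$, and $\lambda(e)$ is such a cell $x$ by (4.4). $\square$

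Define the *size* and *weight* of $e=(a,j)$ by

$$z(e)=z_j(S_{\lambda(e)})\le\varepsilon,\qquad w(e)=p_jR_{t(e)}.$$

A shortage of positive size is a *debt*. By Lemma 4.1, each cell $x$ equals $\lambda(e)$ for at most one debt of each class. Hence

$$\sum_{e:\lambda(e)=x}z(e)w(e)\le R(x)\mu(x).\tag{4.7}$$

Let $Z(x)$ be the total size of the debts $e$ with $\lambda(e)\prec x$.

**Lemma 4.2.** *Every cell $x$ satisfies $\sum_jm_j(x)\le q(S_x)+2Z(x)$.*

*Proof.* Call $x$ *$j$-critical* if $a\preceq x\preceq\lambda(e)$ for a shortage $e=(a,j)$. Then $m_j(x)=k_j$, so $\delta_j(x)\le z_j(S_x)$.

If $x$ is not $j$-critical, we claim that $\delta_j(x)$ is at most the contribution of class $j$ to $Z(x)$. This follows from (4.6) by induction. Indeed, a $j$-critical child of $x$ must equal $\lambda(e)$ for the corresponding shortage $e$, since $x$ is not critical. That child contributes at most $z(e)$. The induction hypothesis applies to the other children.

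Every class $j$ for which $x$ is critical satisfies $\mu(S_x)\le\varepsilon p_j$, because $S_x$ contains the ball of a $j$-anchor. If there are such classes, let $p$ be the smallest of their values $p_j$. Their values $z_j(S_x)$ sum to at most $\mu(S_x)/p\le\varepsilon$. Using (4.1), we get

$$\sum_jm_j(x)-q(S_x)\le\varepsilon+Z(x).$$

The left side is an integer. If it is positive, then $Z(x)\ge1-\varepsilon\ge\varepsilon$, and the right side is at most $2Z(x)$. $\square$

### 4.4. Choosing the tokens to delete

Deleting one key frees a whole slot, which can pay for several debts. The next lemma chooses the deletions. Here an element counts as its own ancestor and descendant.

**Lemma 4.3.** *Let $F$ be a rooted forest whose elements have sizes $z(e)\in(0,\varepsilon]$ and weights $w(e)\ge0$. In polynomial time, one can find $X\subseteq F$ and $\varphi:F\to X$ such that:*

*(a) $\varphi(e)$ is a descendant of $e$, and each fiber of $\varphi$ has total size at most $6\varepsilon$;*

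*(b) if $P$ is the set of ancestors of any element, then after omitting at most two elements, $X\cap P$ has weight at most $\varepsilon^{-1}\sum_{e\in P}z(e)w(e)$.*

*Proof.* Partition $F$ into maximal paths in which every element except the lowest has exactly one child. The lowest element of such a path is a leaf or has at least two children.

We assign a leaf to each path. A path that ends in a leaf receives that leaf. For the other paths, fix an order on the children of every element. Go from the bottom of the path to its second child, and then follow first children to a leaf. Different paths of this kind reach different leaves. So each leaf is assigned to at most two paths.

Cut each path, from the bottom up, into shortest *blocks* of total size at least $\varepsilon$. A remainder of smaller size may be left at the top. Every piece has size less than $2\varepsilon$. Let $X$ consist of all leaves and one minimum-weight element of each block. Map the lowest piece of each path to the leaf assigned to the path. Map every other piece to the chosen element of the block just beneath it. Each element receives at most three pieces, which proves (a).

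Let $P$ be the set of ancestors of $f$. The only possible leaf in $P$ is $f$. Every block that meets $P$, except possibly the block of $f$, is contained in $P$. The chosen element of a block has weight at most $\varepsilon^{-1}$ times the sum of $z(e)w(e)$ over that block. This proves (b). $\square$

We apply the lemma to the debts. A debt $e'$ is an ancestor of $e$ if $\lambda(e')$ is on the route of $\lambda(e)$, where debts at the same cell are put in an arbitrary linear order. This gives $X$ and $\varphi$.

A deleted key needs a nearby replacement. For a debt $e=(a,j)$, the cell $\lambda(e)$ is not the root, since $z(e)>0$. Thus level $t(e)+1$ exists and is not quiet. Choose as the *witness* of $e$ a class-$j$ token of level at most $t(e)+1$ that is within $11R_{t(e)+1}$ of $a$ and is not below $a$. We treat each class separately.

- **Case $k_j\ge2$.** Delete the keys of all class-$j$ debts in $X$.
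- **Case $k_j=1$.** Scan the class-$j$ debts $e\in X$ in nondecreasing order of $t(e)$. Accept the pair formed by the key and the witness of $e$ if it is disjoint from all pairs accepted earlier. If an accepted pair consists of the keys of two debts in $X$, *spare* the key whose debt has the larger value of $t(\cdot)$, breaking ties arbitrarily. Delete all other keys of class-$j$ debts in $X$.

**Lemma 4.4.** *(a) Suppose that the key of $e=(a,j)$ is deleted. Besides the $k_j-1$ surviving class-$j$ tokens below $a$, there is a surviving class-$j$ token of level at most $t(e)+1$ within $22R_{t(e)+1}$ of $a$.*

*(b) There is a map $g$ from debts to debts with deleted keys, each fiber of which has total size at most $1/2$. It satisfies $t(g(e))\le t(e)$, and the anchor of $g(e)$ is within $12R_{t(e)+1}$ of $\lambda(e)$.*

*Proof.* (a) Let $k_j\ge2$. If the witness survives, use it. Otherwise it is the key at another $j$-anchor $a'$, and we use another class-$j$ token below $a'$. That token is not a key, and it is within $14R_{t(e)+1}$ of $a$.

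Let $k_j=1$. The pair of $e$ meets the accepted pair of some $e'$ with $t(e')\le t(e)$, possibly $e'=e$. Each of the two pairs spans a distance of at most $11R_{t(e)+1}$. Every accepted pair contains a surviving token, which is as required.

(b) For $f\in X$, put $\psi(f)=f$ if its key is deleted. If its key is spared, let $\psi(f)$ be the debt of the other key in its accepted pair. Then $t(\psi(f))\le t(f)$, and the two anchors are within $11R_{t(f)+1}$ of each other. Since accepted pairs are disjoint, the key of $\psi(f)$ is deleted and $\psi$ is at most two-to-one.

Take $g=\psi\circ\varphi$. Its fibers have size at most $12\varepsilon=1/2$. The cell $\lambda(e)$ lies on the route of the anchor of $\varphi(e)$, and $t(\varphi(e))\le t(e)$. By (4.4), the distance in question is at most $7R_{t(e)}+11R_{t(e)+1}\le12R_{t(e)+1}$. $\square$

### 4.5. Matching tokens to slots

**Lemma 4.5.** *The surviving tokens can be assigned to distinct slots so that a token created at $x$ receives a slot within $16R(x)$ of $x$, and a token created at $(u,0)$ receives a slot of $u$.*

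*Proof.* Form a directed graph on the cells. From $x$, draw an arc to every cell strictly below $x$. For every debt $e$ with $\lambda(e)\prec x$, also draw an arc from $x$ to the anchor of $g(e)$. For such a debt, $R_{t(e)+1}\le R(x)$. So by Lemma 4.4(b), every arc from $x$ lowers the level and spans a distance of at most $15R(x)$.

Allow a token created at $x$ to use the slots in all clusters of cells reachable from $x$, including $x$ itself. By induction on the level, these slots are within $15R(x)+16R(x)/20\le16R(x)$ of $x$. For $x=(u,0)$, they are the slots of $u$.

We verify Hall's condition. Let $Q$ be a set of surviving tokens, and let $\mathcal A$ be the set of cells reachable from their cells. Let $A_1,\dots,A_r$ be the $\preceq$-maximal cells of $\mathcal A$. Their clusters are disjoint, so exactly $\sum_iq(S_{A_i})$ slots are allowed for $Q$. By Lemma 4.2, at most

$$\sum_iq(S_{A_i})+2\sum_iZ(A_i)$$

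tokens were created in $\mathcal A$.

Each debt $e$ counted in $\sum_iZ(A_i)$ is counted once, and the deleted key of $g(e)$ was created in $\mathcal A$. The fibers of $g$ have size at most $1/2$. Hence at least $2\sum_iZ(A_i)$ of the tokens created in $\mathcal A$ were deleted, and $|Q|\le\sum_iq(S_{A_i})$. $\square$

Find such an assignment by bipartite matching, and let $W_j$ be the set of slots given to class $j$.

At least $\min\{k_j,\lfloor y_j(u)\rfloor\}\ge o_j(u)$ class-$j$ tokens survive at $(u,0)$. Indeed, if one of them is deleted, then $y_j(u)<k_j$ and $k_j-1$ remain. After permuting the slots within each node, we may therefore assume that $W_j$ contains the slots of all class-$j$ originals.

The next lemma distributes a class over its slots.

**Lemma 4.6.** *Consider $m$ items and a set $W$ of at least $m$ slots that contains their originals and is otherwise vacant. Let $\rho_\ell(v)$ be the distance from $v$ to its $\ell$-th nearest slot of $W$. One can fill $W$ in polynomial time so that, for all $v$ and $\ell\le m$, at least $\ell$ distinct items are within $21\rho_\ell(v)$ of $v$.*

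*Proof.* Write $\rho=\rho_m$, and note that $|\rho(u)-\rho(v)|\le\operatorname{dist}(u,v)$. Scan the nodes in nondecreasing order of $\rho$. Make $v$ a *leader* unless an earlier leader is within $4\rho(v)$ of it. The sets $W_c$ of the $m$ slots nearest to each leader $c$ are disjoint.

In the first phase, for each leader $c$, put into a vacant slot of $W_c$ one copy of every item that has no original within $3\rho(c)$ of $c$. There is room, because each occupied slot of $W_c$ holds a different exempt item. Now every item is within $7\rho(v)$ of every node $v$.

In the second phase, fill the remaining slots one at a time. A slot at $u$ receives an item that is not currently stored at distance less than $\rho(u)$ from $u$. Such an item exists because fewer than $m$ slots are that close.

We claim that two slots with equal items, at nodes $u$ and $u'$, satisfy $\operatorname{dist}(u,u')\ge\min\{\rho(u),\rho(u')\}$. This is clear if one was filled in the second phase. Otherwise one of them, say the one at $u$, was filled for a leader $c$. The other is an original or was filled for another leader, so it is farther than $3\rho(c)$ from $c$. Hence $\operatorname{dist}(u,u')\ge2\rho(c)\ge\rho(u)$.

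If the $\ell$ slots nearest to $v$ hold distinct items, we are done. Otherwise, by the claim, one of them is at a node $u$ with $\rho(u)\le2\rho_\ell(v)$. Then $\rho(v)\le3\rho_\ell(v)$, and all items are within $21\rho_\ell(v)$ of $v$. $\square$

### 4.6. The cost of a node

**Theorem 4.7.** *There is an absolute constant $C$ with the following property. Suppose we are given a network with cache sizes, a common popularity distribution, at most one original per item, and budgets $b(v)\ge0$. A deterministic polynomial-time algorithm either correctly reports that no placement meets all budgets, or finds a placement $\sigma$ with $\operatorname{cost}_\sigma(v)\le Cb(v)$ for every node $v$.*

*Proof.* We carry out the construction above and apply Lemma 4.6 to each $W_j$. The number of levels is polynomial in the input size, and each cell creates at most $k$ tokens. So the running time is polynomial.

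Fix $v$, and write $x_t=x_t(v)$ and $\beta=\beta(v)$. Let $\rho_{j,\ell}$ be the distance from $v$ to its $\ell$-th nearest slot of $W_j$. The bounds below show in particular that $|W_j|\ge k_j$. Lemma 4.6 then gives

$$\operatorname{cost}_\sigma(v)\le21\sum_jp_j\sum_{\ell\le k_j}\rho_{j,\ell}.\tag{4.8}$$

If $y_j(v)\ge k_j$, then class $j$ receives $k_j$ slots at $v$ and contributes nothing. Let $J$ be the set of the other classes. By (4.3), every $j\in J$ has $p_j\le\beta$, so $\sum_{j\in J}p_j\le2\beta$. By (4.4) and Lemma 4.5, surviving tokens below $x_t$ receive slots within $23R_t$ of $v$, and at $v$ itself if $t=0$.

*Step 1: reduction to the last slot of each class.* At least $k_j-z_j(B_{x_t})-1$ class-$j$ tokens survive below $x_t$. If none was deleted there, this follows from the quota. Otherwise $k_j-1$ survive below the anchor of a deleted key.

The sum $\sum_{\ell\le k_j}\rho_{j,\ell}$ is the integral, over $0\le r<\rho_{j,k_j}$, of $k_j$ minus the number of slots of $W_j$ within $r$ of $v$. It is therefore at most $\rho_{j,k_j}+\sum_t23R_{t+1}z_j(B_{x_t})$. By (4.5),

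$$\sum_{j\in J}p_j\sum_{\ell\le k_j}\rho_{j,\ell}\le1840\beta+\sum_{j\in J}p_j\rho_{j,k_j}.\tag{4.9}$$

For $j\in J$, let $t_j$ be the least $t$ such that $x_t$ is $j$-heavy. It exists because the root has $\mu$-value zero. Choose a $j$-anchor $a_j\preceq x_{t_j}$. Then $S_{a_j}\subseteq B(v,10R_{t_j})$.

If no class-$j$ key is deleted at $a_j$, then $\rho_{j,k_j}\le23R_{t_j}$. Otherwise $e_j=(a_j,j)$ belongs to $X$, and Lemmas 4.4(a) and 4.5 give

$$\rho_{j,k_j}\le\max\{23R_{t_j},\ 10R_{t_j}+38R_{t(e_j)+1}\}\le770\max\{R_{t_j},R_{t(e_j)}\}.$$

Let $J'$ be the set of classes in this second case with $t(e_j)>t_j$. Then

$$\sum_{j\in J}p_j\rho_{j,k_j}\le770\Bigl(\sum_{j\in J}p_jR_{t_j}+\sum_{j\in J'}w(e_j)\Bigr).\tag{4.10}$$

*Step 2: the first sum in (4.10).* If $t_j=t\ge1$, then $p_j<24\mu(x_{t-1})$. The $p_j$ are distinct powers of two, so those with $t_j=t$ sum to at most $48\mu(x_{t-1})$. By (4.5),

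$$\sum_{j\in J}p_jR_{t_j}\le2\beta+48\cdot20\cdot4\beta=3842\beta.$$

*Step 3: the second sum in (4.10).* Let $j\in J'$ and $t=t(e_j)$. Then $S_{a_j}\subseteq B(v,R_t/2)$. The cell $x_t$ is $j$-heavy and within $8R_t$ of $a_j$, so Lemma 4.1 gives $\lambda(e_j)=x_t$.

Next we show that $w(e_j)\le2\beta$. The sets $S_{a_j}$ and $B_{x_t}$ lie in $S_{x_t}$, and each has $y_j$-value at least $k_j-\varepsilon$. Since $e_j$ is a debt, $y_j(S_{x_t})<k_j\le2(k_j-\varepsilon)$, so these two sets meet. Thus $v$ is within $3R_t/2$ of $x_t$, and $B(v,R_t/2)\subseteq S_{x_t}$. It follows that $z_j(B(v,R_t/2))>0$. By (4.3), $R_t/2<\beta/p_j$, which is the desired bound.

The debts $e$ with $\lambda(e)\in\{x_0,\dots,x_h\}$, if there are any, form the set $P$ of ancestors of one debt. We have shown that every $e_j$ with $j\in J'$ lies in $X\cap P$. By (4.7) and (4.5), $\sum_{e\in P}z(e)w(e)\le4\beta$. Lemma 4.3(b) now gives

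$$\sum_{j\in J'}w(e_j)\le24\cdot4\beta+2\cdot2\beta=100\beta.$$

Substituting Steps 2 and 3 into (4.8)–(4.10) proves the theorem with $C=2\cdot10^8$. $\square$

**Corollary 4.8.** *For a common popularity distribution and at most one original per item, the following problems have polynomial-time $2C$-approximation algorithms that respect all cache sizes:*

*(a) minimizing the oblivious ratio on a given network;*

*(b) minimizing $\max_vd(v)\operatorname{cost}_\sigma(v)$ for a given positive vector $d$.*

*Proof.* For (a), apply Theorem 4.7 with $b(v)=\alpha\operatorname{opt}(v)$ for $\alpha=1,2,4,\dots$. By (2.1), the first successful $\alpha$ is at most twice the best ratio. The nodes with $\operatorname{opt}(v)=0$ have $k$ slots and can all store every item. If all nodes are of this kind, the first trial succeeds. Otherwise the best ratio is at most the diameter divided by the least positive $\operatorname{opt}(v)$, so polynomially many trials suffice.

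For (b), use $b(v)=\alpha/d(v)$ and double $\alpha$, starting from the lower bound $\max_vd(v)\operatorname{opt}(v)$. The same argument applies. $\square$

### 4.7. Hardness for node-dependent popularity

For arbitrary demands $d(v,i)\ge0$, the cost of $v$ is $\sum_id(v,i)\operatorname{dist}_\sigma(v,i)$. We use the following result of Bhattacharya et al. [4, Theorem 11] on the robust median problem in uniform metrics. Given sets $A_1,\dots,A_m\subseteq\{1,\dots,k\}$ and an integer $q$, the task is to choose a set $Y$ of $q$ elements minimizing $\max_\ell|A_\ell\setminus Y|$. This problem has no polynomial-time $o(\log m/\log\log m)$-approximation unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

**Proposition 4.9.** *Unless this inclusion holds, minimizing the largest node cost for arbitrary demands has no polynomial-time $o(\log|V|/\log\log|V|)$-approximation, even on a star.*

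*Proof.* Give the center $q$ slots. Attach one leaf with $k$ slots by a link of length 1. For each $\ell$, attach a leaf $v_\ell$ without slots by a link of length $1/k$, and give it unit demand for each item in $A_\ell$. All other demands are zero.

We may assume that the first leaf stores every item and the center stores a set $Y$ of $q$ items. Then $v_\ell$ pays $|A_\ell\setminus Y|+|A_\ell|/k$. The optimum of the given instance is zero exactly when $|\bigcup_\ell A_\ell|\le q$, which can be checked directly. In all other cases, the two objectives differ by a factor of at most two for every $Y$. $\square$

## 5. Conclusion

When all nodes share one popularity distribution and no item is placed in advance, the worst-case value of traffic information is determined, up to a constant factor, by the doubling constant of the popularity tail. On each particular network, with or without originals, the best traffic-oblivious placement can be approximated within a constant factor under exact cache sizes.

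The constant in Theorem 4.7 is far too large to serve as a practical guarantee, and reducing it is the most immediate open problem. We also leave open whether a constant factor is possible when the nodes agree only on the ranking of the items.
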